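# A Nearly Quadratic Advantage of Randomization for Monotone Variational Inequalities with Hidden Stiff Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities on a convex subset of a ball of radius $D$ in a Hilbert space. The operator is monotone and $\Lambda$-Lipschitz on the whole space, and the Lipschitz-type condition of equilibrium programming holds with a smaller constant $L$ along an unknown subspace of codimension $k$. We count the operator evaluations needed to make the dual gap at most $\varepsilon$, and we put $\kappa=LD^2/\varepsilon$. Two hybrid extragradient methods are given, neither of which needs $k$, $L$ or the subspace. Up to powers of $\log(2+k+\Lambda D^2/\varepsilon)$, a deterministic one uses $k(1+\kappa)$ evaluations and a randomized one uses $k+\kappa$ in expectation. On an infinite-dimensional ball, with $\kappa\ge1$ and $\Lambda\ge4k^2\kappa^2L$, each is optimal in its category up to such factors. Randomization can therefore reduce the cost to nearly its square root, although every evaluation is exact.

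**Mathematics Subject Classification.** 47H05, 47J20, 65K15, 68Q25, 90C60.

**Key words.** Equilibrium problem, variational inequality, extragradient method, shrinking projection method, weak continuity, oracle complexity, randomization.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of a ball $B(x_0,D)$. Given $F:H\to H$ and a convex lower semicontinuous function $\varphi:C\to\mathbb R$, we put
$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$
The corresponding equilibrium problem, a mixed variational inequality, asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We measure the error of $x\in C$ by the dual gap
$$\operatorname{gap}(x)=\sup_{y\in C}f(y,x).$$

Extragradient methods [10] for equilibrium problems usually rest on Mastroeni's Lipschitz-type condition [15],
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|y-x\|^2-c_2\|z-y\|^2. \tag{1}$$
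Since $c_1$ and $c_2$ are seldom known, Strodiot, Nguyen and Vuong [23] dispensed with (1) by combining an Armijo linesearch with the shrinking projection method [24]. In exchange they assumed that $f$ is jointly weakly continuous. For variational inequalities their hypothesis reads
$$x_n\rightharpoonup x\quad\Longrightarrow\quad F(x_n)\to F(x). \tag{2}$$

Later work has tried to remove this hypothesis (see [6]). We ask instead what can be gained from it. A weak neighborhood constrains only finitely many coordinates, so (2) suggests that $F$ varies slowly along some subspace of finite codimension. A scalar stepsize cannot exploit this, because it is dictated by the stiffest direction. Moreover, the subspace is even less likely to be known than $c_1$ and $c_2$.

For an integer $k\ge1$ and $0<L\le\Lambda$, let $\mathcal M(k,L,\Lambda)$ be the class of operators satisfying the following conditions:

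- (M1) $F$ is monotone and $\Lambda$-Lipschitz on $H$;
- (M2) there is a closed subspace $W$ of codimension at most $k$ such that
$$\langle F(x+h)-F(x),h'\rangle\le L\|h\|\,\|h'\|\quad\text{for all }x\in H,\ h,h'\in W.$$

Condition (M2) is (1), with $c_1=c_2=L/2$, for triples in a common translate of $W$. For example, let $F=T^*\circ\Phi\circ T+b$, where $T$ is compact and linear and $\Phi$ is monotone and nonexpansive. Then $F$ satisfies (2), and it satisfies (M2) for every $k$ with $L=\sigma_{k+1}(T)^2$, where $\sigma_j(T)$ denotes the $j$-th singular value.

A *method* knows $C$, $\varphi$, $x_0$, $D$, $\Lambda$ and $\varepsilon$. It may evaluate $F$ anywhere in $H$, and only these evaluations are counted. The extragradient method needs $O(\Lambda D^2/\varepsilon)$ of them [17].

Several ways of doing better are known. For linear equations, Krylov methods profit from a decaying spectrum. For nonlinear problems with Lipschitz derivatives, curvature can be learned [9, 12], but (M2) gives no such regularity. Cutting-plane methods can interpolate between dimension-free and finite-dimensional bounds [21], or discover a subspace from the subgradients they meet [8]. Under (M2), however, the values of $F$ need not be close to $W^\perp$. Loginov et al. [13] combine extragradient steps with centers of localization sets to exploit the known geometry of an $\ell_1$ ball, and they leave open whether randomization helps for monotone operators there.

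Our aim is to determine the complexity of $\mathcal M(k,L,\Lambda)$. Put $\kappa=LD^2/\varepsilon$. Suppose that $C$ is an infinite-dimensional ball, $\varphi=0$, $\kappa\ge1$ and $\Lambda\ge4k^2\kappa^2L$. We prove that, up to powers of $\log(2+k+\Lambda D^2/\varepsilon)$, the complexity is
$$k\,\kappa\ \text{ for deterministic methods},\qquad k+\kappa\ \text{ for randomized methods}. \tag{3}$$
The upper bounds, with $k(1+\kappa)$ in place of $k\kappa$, hold for all $C$, $\varphi$ and parameter values, and they do not involve the dimension.

For $\kappa=k\ge2$ and $\Lambda=4k^4L$, a randomized method thus uses $O(k\log^{20}k)$ evaluations, while every deterministic method needs $\Omega(k^2/\log^2k)$. This lower bound applies in particular to the algorithms of [23] and all their deterministic variants. Randomization is known to help when the terms of a sum are queried one at a time [26]. Here every query returns the exact value of the whole operator.

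The upper bounds rest on the fact that a monotone operator satisfying (M2) is almost linear modulo $W^\perp$. A sufficiently large violation of linearity therefore exhibits a vector close to $W^\perp$. Random tests find such violations, in the spirit of [2]. The lower bound shows that an adversary can hide them from a deterministic method.

Section 2 collects the tools. Section 3 presents the two algorithms and proves the upper bounds. Section 4 treats the case $\varphi=0$, with the lower bounds, an application to compact operators and a strongly convergent version.

## 2. Preliminaries

We write $P_Y$ for the projection onto $Y$, and $P=P_W$. A *Gaussian vector of* a finite-dimensional subspace $E$ is a centered Gaussian vector with covariance $P_E$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

The first lemma expresses the almost linearity just mentioned. Its averaging argument is that of the transportation formula in [5].

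**Lemma 2.1.** *Let $G\in\mathcal M(k,\ell,\Gamma)$ be odd, and put $s(z)=\langle G(z),z\rangle$. Consider finitely many points $z_i$ with $s(z_i)\le a$ and real numbers $p_i$ with $\sum|p_i|\le1$. Put $\bar z=\sum p_iz_i$ and $\bar G=\sum p_iG(z_i)$. Then*
$$\|P(G(\bar z)-\bar G)\|^2\le8\ell a\qquad\text{and}\qquad s(\bar z/2)\le2a .$$

*Proof.* After changing signs and adding the point $0$, we may suppose that $p$ is a probability vector. Averaging the inequalities $\langle G(z_i)-G(y),z_i-y\rangle\ge0$ gives
$$\langle\bar G,y\rangle+\langle G(y),\bar z-y\rangle\le a\quad\text{for every }y\in H .$$
Taking $y=-z_j$ and averaging over $j$ yields $\langle\bar G,\bar z\rangle\ge-a$. The choice $y=\bar z/2$ now gives $s(\bar z/2)\le3a/2$. The choice $y=\bar z+h$ with $h\in W$ gives, by (M2),
$$\langle\bar G-G(\bar z),h\rangle\le2a+\ell\|h\|^2 .$$
It remains to take $h=P(\bar G-G(\bar z))/(2\ell)$. ■

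**Lemma 2.2.** *Suppose that each of $w_1,\dots,w_m$ is at distance at least $1$ from the span of its predecessors, and that $\sum\|w_i\|^2\le A$ with $A\ge2$. If $\sum\operatorname{dist}(w_i,Y)^2\le m/4$ for a subspace $Y$ of dimension at most $d$, then $m\le2d\log_2A$.*

*Proof.* We may suppose $m\ge2d$. The eigenvalues of the Gram matrix are at most $A$, and their product is at least $1$. The $m-d$ smallest have sum at most $m/4$, hence mean at most $1/2$. So $1\le A^d2^{-m/2}$. ■

We shall use this lemma with the following observation. Let $Vc=\sum c_iw_i$, let $E$ be a subspace of $\mathbb R^m$, and put $Y=W^\perp+V(E^\perp)$. Since $V-PVP_E$ takes values in $Y$, a Gaussian vector $c$ of $E$ satisfies
$$\sum_i\operatorname{dist}(w_i,Y)^2\le\mathbb E\|PVc\|^2,\qquad\dim Y\le k+\operatorname{codim}E. \tag{4}$$

**Lemma 2.3.** *Let $\gamma$ be the centered Gaussian measure with covariance $\sigma^2I$ on a Euclidean space.*

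1. [14] *If $K$ is convex and $\gamma(K)>0$, a half-space whose boundary passes through the barycenter of $\gamma|_K$ contains between $1/e$ and $1-1/e$ of the mass of $K$.*
2. [22] *The measure of a finite intersection of symmetric slabs is at least the product of their measures.*
3. *If $Z=-Z$, then $\gamma(u+Z)\ge e^{-\|u\|^2/(2\sigma^2)}\gamma(Z)$.*
4. [3] *If $K$ is symmetric and convex and $\gamma(K)\ge3/4$, then $1-\gamma(tK)\le3^{-t/2}$ for $t\ge1$.*

Statement 3 follows from Jensen's inequality applied to the ratio of densities.

**Lemma 2.4.**

1. [19] *There is an absolute constant $c_0\ge1$ with the following property. Given $m\ge2$ unit vectors in a Euclidean space, some subspace of codimension at most $k$ meets their symmetric convex hull only in vectors of norm at most $c_0\sqrt{(\log m)/k}$.*
2. [1] *For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is strongly convex with modulus $q-1$ with respect to $\|\cdot\|_q$.*

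## 3. Hybrid extragradient methods with forward linesearches

Both methods make successive *runs* with $n=2,4,8,\dots$ until one of them stops. A run is abandoned after $100n$ evaluations.

Within a run, we substitute $x_0+Dx$ for $x$ and divide $f$ by $n\varepsilon$. Then $C$ lies in the unit ball, the required gap is $1/n$, and the constant in (M2) is $\kappa/n$. We put
$$\tau=\lceil\log_2(n+\Lambda D^2/\varepsilon)\rceil,\qquad\Gamma=2^\tau,\qquad\sigma=\frac1{4\sqrt n}.$$
Thus $n\le\Gamma$, and the rescaled operator, still called $F$, is $\Gamma$-Lipschitz. In the analysis, $\ell$ denotes an upper bound for $\kappa/n$. In estimates we assume that $n$, and hence $\tau$, exceeds a suitable absolute constant.

The algorithms keep a finite-dimensional subspace $U$ of directions found to be stiff. We put
$$Q=I-P_U,\qquad M=Q+(8\Gamma)^2P_U,\qquad|h|^2=\langle Mh,h\rangle,\qquad|g|_*^2=\langle M^{-1}g,g\rangle .$$

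They also keep shrinking polyhedra $K_t$. Let $\gamma$ be the measure of Lemma 2.3 on any finite-dimensional subspace containing the normals of $K_t$. Neither $\gamma(K_t)$ nor the barycenter of $\gamma|_{K_t}$ depends on this subspace. The shrinking projection $P_{K_t}0$ is the mode of $\gamma|_{K_t}$. We use the barycenter instead, following the center of gravity method [11].

**ALGORITHM 1** (one run)

**Step 0.** Set $U=\{0\}$, $K_0=H$ and $t=0$.

**Step 1.** Let $x$ be the barycenter of $\gamma|_{K_t}$.

**Step 2.** Compute the solution $y$ of the strongly convex program
$$\min_{y\in C}\Big\{\langle F(x),y\rangle+\varphi(y)+\tfrac12|y-x|^2\Big\}.$$

**Step 3.** If $|F(y)-F(x)|_*^2>|y-x|^2+1/n$, go to Step 5.

**Step 4.** Increase $t$ by one and set $x_t=x$, $y_t=y$, $g_t=F(y)-F(x)+M(x-y)$. If some probability vector $p$ satisfies
$$\sum_{i\le t}p_i\langle g_i,y_i\rangle+\Big\|\sum_{i\le t}p_ig_i\Big\|\le\frac1n,$$
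then STOP and return $\sum p_iy_i$. Otherwise set $K_t=\{z\in K_{t-1}\mid\langle g_t,z-x_t\rangle\le0\}$ and go to Step 1.

**Step 5.** Put $h=Q(y-x)$, $a=h/\|h\|$, $x'=x+h/2$ and
$$w(r)=\frac{F(x'+ra)-F(x'-ra)}{2r}.$$
Among the numbers $r_j=2^{j-1}\|h\|$, $0\le j\le7\tau$, find one, $r^*$, that maximizes $\|Qw(r_j)\|$. Set
$$\rho=\|Qw(r^*)\|,\qquad b=a/\rho,\qquad v=w(r^*)/\rho .$$
Replace $U$ by $U+\mathbb Rv$ and go to Step 1.

The vector $g_t$ is the one used by Tseng [25], and the stopping rule is an accuracy certificate in the sense of [18]. Where an Armijo rule would shorten the step, Step 5 lengthens it and records the steepest secant. We call each execution of Step 5 a *failure*. We denote by $(b_i,v_i)$ the pair produced by the $i$-th failure, and we write
$$Bc=\sum c_ib_i,\qquad Vc=\sum c_iv_i .$$

We first justify the stopping rule and bound the number of cuts.

**Proposition 3.1.** *A point returned in Step 4 has gap at most $1/n$. If the run has made $t$ cuts without stopping and $\dim U\le d$ with $d\ge1$, then*
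$$t\le20n+3d\log(8\Gamma\sqrt d). \tag{5}$$
*Moreover, every point $x$ computed in Step 1 satisfies $\|x\|\le3$.*

*Proof.* The optimality condition of Step 2 gives $-f(y_i,u)\le\langle g_i,y_i-u\rangle$ for all $u\in C$. By convexity and monotonicity,
$$f\Big(u,\sum p_iy_i\Big)\le-\sum p_if(y_i,u)\le\sum p_i\langle g_i,y_i-u\rangle .$$
Since $\|u\|\le1$, the first statement follows.

Suppose that the run has not stopped. Then all $g_i$ are nonzero, and Lemma 2.3 gives
$$e^{-t}\le\gamma(K_t)\le(1-1/e)^t. \tag{6}$$
By the minimax theorem, there is $u$ with $\|u\|\le1$ and $\langle g_i,y_i-u\rangle>1/n$ for all $i\le t$. The test passed in Step 3 can be written as $|g_i|_*^2\le2\langle g_i,x_i-y_i\rangle+1/n$. Hence
$$\langle g_i,x_i-u\rangle\ge\frac{|g_i|_*^2}2+\frac1{2n}\ge4\sigma|g_i|_* .$$
This remains true for the current $U$, because $|\cdot|_*$ decreases when $U$ grows.

Fix an orthonormal basis of $U$. Let $Z$ be the set of those $z$ whose coordinates in this basis are at most $2\sigma/(8\Gamma\sqrt d)$ in absolute value and which satisfy $|\langle Qg_i,z\rangle|\le2\sigma\|Qg_i\|$ for $i\le t$. Then $|\langle g_i,z\rangle|\le4\sigma|g_i|_*$ on $Z$, so $u+Z\subset K_t$. We apply Lemma 2.3 in a subspace containing $u$, $U$ and the $g_i$, and obtain
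$$\gamma(K_t)\ge e^{-8n}(0.95)^t(8\Gamma\sqrt d)^{-d}.$$
Comparison with (6) proves (5).

Finally, Jensen's inequality for the function $\exp(\langle x,\cdot\rangle/\sigma^2)$ gives $\|x\|^2\le2\sigma^2\log(1/\gamma(K_t))\le t/(8n)$. Since $t\le50n$, we get $\|x\|\le3$. ■

Failures occur at different points and scales. The forward linesearch relates all of them to the single odd operator
$$G(z)=\frac{F(\Gamma^3z)-F(-\Gamma^3z)}{2\Gamma^3}.$$
This operator belongs to $\mathcal M(k,\ell,\Gamma)$, with the same $W$. From now on $s(z)=\langle G(z),z\rangle$.

**Proposition 3.2.** *Step 5 is well defined. With $U$ taken before its update, we have*
$$b\perp U,\quad\operatorname{dist}(v,U)=1,\quad\|b\|\le2,\quad\|v\|\le2\Gamma,\quad\langle v,b\rangle\le2. \tag{7}$$
*Furthermore, for every real $c$ with $|c|\le\Gamma$,*
$$\|P(G(cb)-cv)\|\le70\tau\sqrt\ell\,|c|+8/\Gamma,\qquad s(cb)\le4c^2+1. \tag{8}$$

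*Proof.* Put $\Delta=F(y)-F(x)$. Both $\|F(y)-F(x+h)\|$ and $\|P_U\Delta\|/(8\Gamma)$ are at most $|y-x|/8$. Hence, by Step 3,
$$\|Q(F(x+h)-F(x))\|\ge|\Delta|_*-\tfrac14|y-x|\ge\tfrac34\max\{\|h\|,n^{-1/2}\}. \tag{9}$$
It follows that $\|h\|\ge\Gamma^{-2}$ and $1/2\le\rho\le\Gamma$, which gives (7). By Proposition 3.1, we also have $\|h\|\le4$ and $\|x'\|\le5$.

Since $a=Qa$, we have $\langle w(r_j),a\rangle\le\rho$. Let $r\in[r_{j-1},r_j]$. The function $r\mapsto r\langle w(r),a\rangle$ is nondecreasing, so $\langle w(r),a\rangle\le2\rho$.

Now apply Lemma 2.1 to the odd operator $z\mapsto\frac12(F(x'+z)-F(x'-z))$, with the single point $r_ja$ and the weight $r/r_j$. This gives $\|P(w(r)-w(r_j))\|\le6\sqrt{\ell\rho}$. Adding at most $8\tau$ such estimates, we obtain
$$\|P(w(r)/\rho-v)\|\le70\tau\sqrt\ell\quad\text{for }r_0\le r\le r_{7\tau}.$$

To prove (8), we may suppose $c>0$. Put $r=\Gamma^3c/\rho$, so that $r\le2\Gamma^4\le r_{7\tau}$. Moving the base point from $x'$ to $0$ shows that
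$$\|G(cb)-cw(r)/\rho\|\le5\Gamma^{-2}.$$
If $r\ge r_0$, both inequalities in (8) follow. If $r<r_0$, then $c\le2\Gamma^{-2}$, and they follow from (7) and the Lipschitz continuity of $G$. ■

**Theorem 3.3.** *Let $F\in\mathcal M(k,L,\Lambda)$. Algorithm 1 returns a point of $C$ with gap at most $\varepsilon$ after*
$$O\big(k(1+\kappa)\log^5(2+k+\Lambda D^2/\varepsilon)\big)$$
*evaluations of $F$.*

*Proof.* It suffices to show that a run stops when $n\ge k(1+\kappa)\tau^5$. In that case we can take $\ell=1/(k\tau^5)\ge1/\Gamma$.

Suppose that $m=k\tau^2$ failures occur, and let $E=\{c\in\mathbb R^m\mid Bc\in W\}$. Let $c\in E$ with $\|c\|_1=1$. Then $\|PG(Bc)\|\le2\ell$ by (M2). Lemma 2.1 with $a=5$, together with (8), gives
$$\|PVc\|\le2\ell+\sqrt{40\ell}+70\tau\sqrt\ell+8/\Gamma\le100\tau\sqrt\ell .$$
So the norm of $PV$ on $E$ is at most $100\tau\sqrt{\ell m}\le1/2$. By (4), (7) and Lemma 2.2, we get $m\le4k\log_2(4m\Gamma^2)=O(k\tau)$, a contradiction.

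Thus $\dim U<k\tau^2$ throughout the run. By (5), the run uses at most $40n+O(k\tau^3)<100n$ evaluations. It is therefore not abandoned, and it stops. ■

**Remark 3.4.** If $W$ is known, we can start with $U=W^\perp$. By (9), no failure then occurs once $n\ge2\kappa$, and by (5) the cost is $O(\kappa+k\log(2+k+\Lambda D^2/\varepsilon))$. The product $k\kappa$ in Theorem 3.3 is thus the price of not knowing $W$.

That product comes from the inequality $\|c\|_1\le\sqrt m\,\|c\|$. To avoid it, we combine the pairs $(b_i,v_i)$ along a binary tree with Gaussian coefficients. The error then grows only with the depth of the tree, as in the study of almost linear maps in [7]. For this to work, $s$ must stay small on the combinations, and the second algorithm enforces this by random tests.

Put $\theta=\tau^{-2}$ and
$$q_j(c)=2^{-j/2}\big(\theta^{-j}G(\theta^jBc)-Vc\big).$$
Computing $q_j(c)$ costs two evaluations of $F$. A *block of level $j$* is a set $I$ of $2^j$ failure indices together with a subspace $E\subset\mathbb R^I$.

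**ALGORITHM 2** (one run)

Proceed as in Algorithm 1, keeping in addition a subspace $U_0\subset U$ and a list of blocks. Initially $U_0=\{0\}$ and the list is empty. After the $i$-th failure, execute the following step before returning to Step 1.

**Step 5bis.** Add the level $0$ block $(\{i\},\mathbb R^{\{i\}})$ to the list. While the list contains two blocks $(I',E')$ and $(I'',E'')$ of the same level $j-1$, do the following.

- **Step 5bis.1.** Draw independent Gaussian vectors $c$ of $E'\oplus E''$ one at a time, and test whether $\operatorname{dist}(q_j(c),U_0)\le1$. End the series at the first violation, or after $\tau^2$ tests.
- **Step 5bis.2.** If a violation $q=q_j(c)$ was found, add $\mathbb Rq$ to both $U_0$ and $U$. Then replace the subspace $E$ of every block in the list by $\{c\in E\mid\langle Bc,q\rangle=0\}$.
- **Step 5bis.3.** Otherwise *accept* the block $(I'\cup I'',E'\oplus E'')$ of level $j$ in place of the two blocks.

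Propositions 3.1 and 3.2 remain valid, since their proofs allow any enlargement of $U$. By (7) and Step 5bis.2, every block in the list satisfies
$$B(E)\perp U_0. \tag{10}$$

We call an acceptance *sound* if a single test of the accepting series had conditional probability at least $0.99$ of being passed. An *accepted space* of level $j$ is the subspace of a block at the moment of its acceptance, or of its creation if $j=0$.

An *admissible space* of level $0$ is a subspace of some $\mathbb R^{\{i\}}$. For $j\ge1$, it is a subspace of the sum of two accepted spaces of level $j-1$ with disjoint index sets. All tests use admissible spaces, and all subspaces of accepted spaces are admissible.

Finally, let $\omega(c)=\langle Vc,Bc\rangle$. We denote by $\operatorname{tr}_+E$ the sum of the positive eigenvalues of this quadratic form restricted to $E$.

**Proposition 3.5.** *Suppose that $\kappa/n\le\ell=\tau^{-20}$. Fix a history of the run in which all acceptances are sound. Let $j\le\tau$, and put $a_j=\tau^22^j\theta^{2j}$. If $c$ is a Gaussian vector of an admissible space $E$ of level $j$, then*

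- (a) *$s(\theta^jBc)\le2a_{j-1}$ with probability at least $1-\Gamma^{-16}$;*
- (b) *$(\mathbb E\|Pq_j(c)\|^2)^{1/2}\le3(j+1)\tau^{-5}$.*

*If $E$ is an accepted space, then also*

- (c) *$\operatorname{tr}_+E\le40(j+1)2^j$;*
- (d) *$s(\theta^jBc)\le a_j$ with probability at least $3/4$.*

*Proof.* By (7), we have $\|q_j(c)\|\le4\Gamma\|c\|_1$ and
$$\mathbb E\|Bc\|^2\le4\cdot2^j,\qquad(\mathbb E\|q_j(c)\|^4)^{1/4}\le8\Gamma^2. \tag{11}$$
So an event of probability $O(\Gamma^{-16})$ contributes only $O(\Gamma^{-2})$ to the left-hand side of (b). For $j=0$, the four statements follow from (7) and (8), since $|c|\le\tau$ with probability at least $1-\Gamma^{-16}$.

Let $j\ge1$, and assume the statements at level $j-1$. We have $E\subset E'\oplus E''$, where $E'$ and $E''$ are accepted spaces of level $j-1$. Let $y$ be an independent Gaussian vector of the orthogonal complement of $E$ in $E'\oplus E''$, and write
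$$c\pm y=c'_\pm+c''_\pm .$$
For each sign, $c'_\pm$ and $c''_\pm$ are independent Gaussian vectors of $E'$ and $E''$. Let $z_1,\dots,z_4$ be the images of these four vectors under $\theta^{j-1}B$. Then
$$\theta^jBc=\frac\theta2(z_1+z_2+z_3+z_4). \tag{12}$$

*Step 1. Proof of* (a). The convex hull $K$ of $\{z\mid s(z)\le a_{j-1}\}$ is symmetric. By (d) and Lemma 2.3(4), applied in $E'$ and $E''$, each $4\theta z_i$ belongs to $K$ except with probability $3^{-\tau^2/8}\le\Gamma^{-17}$. When all four do, (12) shows that $\theta^jBc\in K/2$. The second inequality of Lemma 2.1 then gives (a).

*Step 2. Proof of* (b). By (a) at level $j-1$, all four $z_i$ satisfy $s(z_i)\le2a_{j-2}$ except with probability $4\Gamma^{-16}$. When they do, Lemma 2.1 applied to (12) gives
$$\Big\|Pq_j(c)-\frac12\sum_\pm\frac{Pq_{j-1}(c'_\pm)+Pq_{j-1}(c''_\pm)}{\sqrt2}\Big\|\le\frac{4\sqrt{\ell a_{j-2}}}{2^{j/2}\theta^j}=2\tau^{-5}.$$
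For each sign, the two terms in the numerator are independent, and they are centered because $q_{j-1}$ is odd. Each fraction therefore has $L^2$ norm at most $3j\tau^{-5}$. Adding $2\tau^{-5}+O(\Gamma^{-2})$ gives (b).

*Step 3. Proof of* (c). An accepted space has the form $E=E_1\oplus E_2$ with $E_1\subset E'$ and $E_2\subset E''$. The trace of $\omega$ on $E$ is the sum of its traces on $E_1$ and $E_2$. It is thus at most
$$\operatorname{tr}_+E'+\operatorname{tr}_+E''\le40j\,2^j .$$
It remains to show that the sum $\nu$ of the absolute values of the negative eigenvalues on $E$ is at most $40\cdot2^j$.

Let $u$ be a Gaussian vector of the negative spectral subspace. Let $u'$ be an independent Gaussian vector of its orthogonal complement in $E$. Consider three events:

- Both $u'+u$ and $u'-u$ pass the test. By soundness, this has probability at least $0.98$.
- $\|Bu\|\le20\cdot2^{j/2}$. By (11), this has probability at least $0.99$.
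- $-\omega(u)\ge\nu/2$. Since $\mathbb E\,\omega(u)^2\le3\nu^2$, the Paley–Zygmund inequality gives this probability at least $1/12$.

Some outcome belongs to all three events. For it, the monotonicity of $G$ and (10) yield
$$0\le2\omega(u)+2^{j/2}\langle q_j(u'+u)-q_j(u'-u),Bu\rangle\le-\nu+40\cdot2^j .$$

*Step 4. Proof of* (d). If $c$ passes the test, then (10) gives
$$\theta^{-2j}s(\theta^jBc)\le\max\{\omega(c),0\}+2^{j/2}\|Bc\| .$$
By (c) and (11), the right-hand side has mean at most $(40j+42)2^j$. It is therefore at most $\tau^22^j$ with probability at least $0.9$. Soundness now gives (d). ■

**Theorem 3.6.** *Let $F\in\mathcal M(k,L,\Lambda)$. Algorithm 2 stops almost surely and returns a point of $C$ with gap at most $\varepsilon$. Its expected number of evaluations of $F$ is*
$$O\big((k+\kappa)\log^{20}(2+k+\Lambda D^2/\varepsilon)\big).$$

*Proof.* We show that every run with $n\ge(k+\kappa)\tau^{20}$ stops with probability at least $3/4$. The expected costs of the successive runs then form a convergent geometric series, and the theorem follows.

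Put $m_0=k\tau^2$, and let $m=2^p$ satisfy $k\tau^5\le m<2k\tau^5$. Then $p\le\tau$. We observe the run until it ends, or finds its $m_0$-th violation, or accepts a block of level $p$. During this period there are at most $m$ failures and at most $m+m_0$ series of tests, hence at most $3k\tau^7$ tests.

*Step 1. A likely event.* A series whose tests pass with probability less than $0.99$ leads to acceptance with probability at most $0.99^{\tau^2}$. So all acceptances are sound with probability at least $0.95$.

As long as the earlier acceptances are sound, each tested vector $q$ satisfies $\mathbb E\|Pq\|^2\le\tau^{-6}$ conditionally on the past, by Proposition 3.5(b). Summing over the tests made during that time gives $\mathbb E\sum\|Pq\|^2\le3k\tau$. Likewise, (11) gives $\mathbb E\sum\|q\|^2\le\Gamma^6$.

By Markov's inequality, with probability at least $3/4$ all acceptances are sound and
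$$\sum\|Pq\|^2\le m_0/4,\qquad\sum\|q\|^2\le\Gamma^7 .$$
We work on this event.

*Step 2. There are fewer than $m_0$ violations.* Each violation is at distance more than $1$ from the span of the earlier ones. If there were $m_0$ of them, Lemma 2.2 with $Y=W^\perp$ would give $m_0\le14k\tau$, which is false.

*Step 3. No block of level $p$ is accepted.* The list contains at most $p+1$ blocks at any time. Each violation lowers the dimension of each of them by at most one, and new blocks have full dimension. An accepted space $E_0\subset\mathbb R^m$ of level $p$ would therefore have codimension at most $(p+1)m_0$.

Let $c$ be a Gaussian vector of $E=\{c\in E_0\mid Bc\in W\}$. By (M2), we have $\theta^{-p}\|PG(\theta^pBc)\|\le\ell\|Bc\|$. Proposition 3.5(b) and (11) then give
$$(\mathbb E\|PVc\|^2)^{1/2}\le(\tau^{-3}+2\ell)\sqrt m\le\sqrt m/2 .$$
The subspace $Y$ in (4) has dimension at most $2k+(p+1)m_0\le2k\tau^3$, and $\sum\|v_i\|^2\le\Gamma^4$. Lemma 2.2 yields $m\le16k\tau^4$, which is false.

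*Step 4. The run stops.* By Steps 2 and 3, the run ends during the period of observation, with $\dim U\le3k\tau^5$. By (5), it has used at most $40n+O(k\tau^7)<100n$ evaluations. So it has not been abandoned. ■

## 4. The particular case of variational inequalities

We now take $\varphi=0$. In the lower bounds, $H$ is infinite-dimensional, $C=B(0,D)$, and methods may also know $k$ and $L$. Let $N\ge2$. For a method that makes fewer than $N$ evaluations, we denote the queries by $x_1,\dots,x_{N-1}$ and the output by $x_N$.

We start from a standard affine example (compare [16, 20]). Let $e_1,\dots,e_{2N}$ be orthonormal vectors with span $X$. Define $Je_j=e_{j+1}$ for $j<2N$ and $Je_{2N}=-e_1$. For $\lambda>0$, put
$$\beta=\frac D{\sqrt{5N}},\qquad x^*=\beta\sum_je_j,\qquad A(x)=\frac\lambda2(I-J)(P_Xx-x^*).$$
Let $\Sigma$ be the skew matrix with entries $\operatorname{sign}(i-j)$. For $g\in X$, a direct computation shows that
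$$g=A(x)\iff P_Xx-x^*=\lambda^{-1}(I+\Sigma)g. \tag{13}$$

Let $\bar y\in X$ have coordinates $3\beta/2$ for $j\le N$ and $3\beta/2-(j-N)\beta/N$ for $j>N$. Then $\bar y\in C$ and $A(\bar y)=-\frac{\lambda\beta}{2N}\sum_{j>N}e_j$. All coordinates of $\bar y$ are at least $\beta/2$, so
$$\langle A(\bar y),x-\bar y\rangle\ge\frac{\lambda D^2}{20N}\quad\text{whenever }x\perp e_{N+1},\dots,e_{2N}. \tag{14}$$

The next proposition is the heart of the deterministic lower bound. It says that on a small set of points, $A$ cannot be distinguished from an operator whose constant in (M2) is almost $k$ times smaller.

**Proposition 4.1.** *Put $\alpha=k/(16c_0^2\log^2(4N^2))$ and $\lambda=\alpha L$. For any points $u_1,\dots,u_{N+1}\in H$, there is $F\in\mathcal M(k,L,(k+N)^2L)$ that satisfies (2) and agrees with $A$ at these points.*

*Proof.* By scaling, we may suppose $\lambda=1$, that is, $L=1/\alpha$. It suffices to construct $F:X\to X$ for points $u_i\in X$ and then to compose it with $P_X$. Property (2) is then automatic. Let $A_0=\frac12(I-J)$ and $g_i=A(u_i)$.

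*Step 1. A function with large curvature along a subspace.* Put $m=4N^2$. Choose $m$ unit vectors of $X$ that include all $e_j$ and the directions of all nonzero differences $g_i-g_j$. Let $Z:\mathbb R^m\to X$ have these vectors as columns, and put $\delta=c_0\sqrt{(\log m)/k}$.

Take the subspace given by Lemma 2.4(1), and let $R$ be the projection onto its orthogonal complement. Then $R$ has rank at most $k$. If $g=Zc$, then $g-Rg$ lies in that subspace and has a representation of $\ell_1$ norm at most $\|c\|_1+\sqrt{2N}\|Rg\|$. Hence
$$\|g\|\le\delta\|c\|_1+(1+\delta\sqrt{2N})\|Rg\| .$$
With $\mu=2\alpha(1+\delta\sqrt{2N})^2$, this implies
$$\alpha\|Zc\|^2\le\frac{\|c\|_1^2}{8\log m}+\mu\|RZc\|^2. \tag{15}$$

Define $q$ by $1-1/q=1/\log m$, so that $\|c\|_1\le e\|c\|_q$. By Lemma 2.4(2), the function $\frac12\|\cdot\|_q^2$ is strongly convex with modulus $1/(8\log m)$ with respect to $\|\cdot\|_1$. Let
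$$\chi(g)=\min\{\tfrac12\|c\|_q^2\mid Zc=g\}.$$
Applying (15) to the difference of two minimizers shows that $\chi+\frac\mu2\|R\cdot\|^2$ is $\alpha$-strongly convex. On the other hand, the choice of columns ensures that
$$0\le\chi(g_j-g_i)\le\tfrac12\|g_j-g_i\|^2 .$$

*Step 2. Interpolation.* Put
$$\psi(g)=\max_i\big\{\tfrac12\|g_i\|^2+\langle g_i,g-g_i\rangle+\chi(g-g_i)\big\}.$$
At $g=g_j$, the maximum is attained for $i=j$. Since $\chi\ge0$, it follows that $g_j\in\partial\psi(g_j)$. Moreover, $\psi+\frac\mu2\|R\cdot\|^2$ is $\alpha$-strongly convex, being a maximum of such functions.

Consequently, for each $x\in X$ the inclusion
$$x-x^*+\mu RA(x)\in\partial\psi(g)+\mu Rg+\Sigma g \tag{16}$$
has a unique solution $g=g(x)$. We define
$$\nu(x)=\mu R(A(x)-g(x)),\qquad F(x)=g(x)+A_0^*\nu(x).$$
By (13), we have $g(u_i)=g_i$. Thus $\nu(u_i)=0$ and $F(u_i)=A(u_i)$.

*Step 3. Conditions* (M1) *and* (M2). Let $\Delta$ denote increments between $x$ and $x+h$. By (16) and the monotonicity of $\partial\psi+\Sigma$, we have $\langle\Delta g,h+\Delta\nu\rangle\ge0$. Therefore
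$$\langle\Delta F,h\rangle\ge\langle\Delta\nu,A_0h-\Delta g\rangle=\|\Delta\nu\|^2/\mu\ge0 ,$$
so $F$ is monotone. Strong monotonicity in (16) gives
$$\|\Delta g\|\le L\|h+\mu RA_0h\| .$$

Take $W=\ker(RA_0)$, which has codimension at most $k$. For $h,h'\in W$, we get
$$\langle\Delta F,h'\rangle=\langle\Delta g,h'\rangle\le L\|h\|\|h'\| ,$$
which is (M2). For arbitrary $h$, since $\|A_0\|\le1$,
$$\|\Delta F\|\le\big((1+\mu)^2+\alpha\mu\big)L\|h\| .$$
Finally, $\alpha\le k/64$ and $\mu\le k/16+N/4$, so $(1+\mu)^2+\alpha\mu\le(k+N)^2$. ■

**Theorem 4.2.** *Let $H$ be infinite-dimensional, $C=B(0,D)$, $N\ge2$ and $\Lambda\ge(k+N)^2L$. For every deterministic method that makes fewer than $N$ evaluations, there is $F\in\mathcal M(k,L,\Lambda)$ satisfying (2) for which the output has*
$$\operatorname{gap}(x_N)=\Omega\Big(\frac{kLD^2}{N\log^2N}\Big).$$

*Proof.* Take $\lambda=\alpha L$. When the method produces $x_t$, we choose $e_t$ orthogonal to $x_1,\dots,x_t$ and to $e_1,\dots,e_{t-1}$. The vectors $e_{N+1},\dots,e_{2N}$ are chosen at the end, orthogonal to all the $x_t$.

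Then $P_Xx_t\in\operatorname{span}(e_1,\dots,e_{t-1})$ and $(I-J)x^*=2\beta e_1$. So $A(x_t)$ depends only on vectors already chosen, and we give it as the answer to the $t$-th query.

Proposition 4.1 provides $F$ that agrees with $A$ at $x_1,\dots,x_N$ and $\bar y$. On this $F$, the method makes the same queries and returns the same output. The conclusion follows from (14). ■

This construction chooses $F$ after all queries are known, and so it does not apply to Algorithm 2. For randomized methods we have the following bound. Estimates of this kind are known for Lipschitz operators (see, for example, [27]). We include a proof because we also need to control the rank.

**Theorem 4.3.** *Let $H$ be infinite-dimensional, $C=B(0,D)$, $N\ge2$ and $\lambda>0$. For every randomized method that makes fewer than $N$ evaluations, there are a subspace $X$ of dimension $2N$ and a monotone $\lambda$-Lipschitz operator $F=P_XFP_X$ such that*
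$$\operatorname{gap}(x_N)\ge\frac{\lambda D^2}{40N}\quad\text{with probability at least }3/4.$$

*Proof.* Let $\eta>0$. Given $e_1,\dots,e_t$, define $F_t(x)=\sum_{j\le t}g_je_j$, where $g\in\mathbb R^t$ is the solution of
$$\langle x,e_j\rangle-\beta-\lambda^{-1}((I+\Sigma)g)_j\in2j\eta\,\partial|\cdot|(g_j),\qquad1\le j\le t .$$
This system is strongly monotone with modulus $1/\lambda$, so $F_t$ is monotone and $\lambda$-Lipschitz. By (13), $F=F_{2N}$ tends uniformly to $A$ as $\eta\to0$, at a rate independent of the $e_j$.

If $g$ is extended by zeros, then $((I+\Sigma)g)_j=((I+\Sigma)g)_t$ for $j>t$. The extension therefore solves the full system provided that $|\langle x,e_j\rangle|\le\eta$ for all $j\ge t$. In that case $F(x)=F_t(x)$.

Run the method with the answer $F_t(x_t)$ to its $t$-th query. The law of $x_1,\dots,x_t$ depends only on $e_1,\dots,e_{t-1}$. An orthonormal sequence converges weakly to zero, so we can choose each $e_t$, $t\le2N$, deterministically such that
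$$\mathbb P\Big(\max_{i\le\min(t,N)}|\langle x_i,e_t\rangle|>\eta\Big)\le\frac1{8N}.$$
With probability at least $3/4$, none of these events occurs. The run then coincides with the run on $F$, and $|\langle x_N,e_j\rangle|\le\eta$ for $j>N$. For small $\eta$, the conclusion follows from (14). ■

We can now prove (3).

**Corollary 4.4.** *Let $H$ be infinite-dimensional, $C=B(0,D)$, $\kappa\ge1$ and $\Lambda\ge4k^2\kappa^2L$. Consider a method that makes fewer than $N$ evaluations, where $N\ge2$.*

1. *If it is deterministic and reaches gap $\varepsilon$ on all of $\mathcal M(k,L,\Lambda)$, then $N=\Omega(k\kappa/\log^2(2k\kappa))$.*
2. *If it is randomized and reaches gap $\varepsilon$ with probability at least $1/2$ on each member of $\mathcal M(k,L,\Lambda)$, then $N=\Omega(k+\kappa)$.*

*Proof.* For the first statement, either $N>k\kappa$ or Theorem 4.2 applies. For the second, Theorem 4.3 with $\lambda=L$ gives $N\ge\kappa/40$. If $2N\le k$, we may also use it with $\lambda=\Lambda$ and $W=X^\perp$, which gives $N\ge\Lambda D^2/(40\varepsilon)\ge k/40$. ■

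By Markov's inequality, the second bound also applies, up to constants, to the expected cost of a method that always returns a correct point.

Algorithm 2 uses neither $k$ nor $L$, so it automatically profits from the best pair. This gives the following result for the compact operators mentioned in the introduction.

**Corollary 4.5.** *Let $\zeta>0$ and $\varepsilon\le D^2$. Consider the operators $F=T^*\circ\Phi\circ T+b$, where $\Phi$ is monotone and nonexpansive on $H$ and $\sigma_j(T)^2\le j^{-\zeta}$ for all $j$. Without knowing $T$, $\Phi$ or $\zeta$, Algorithm 2 reaches gap $\varepsilon$ with an expected number*
$$O\big((D^2/\varepsilon)^{1/(1+\zeta)}\log^{20}(2+D^2/\varepsilon)\big)$$
*of evaluations. On an infinite-dimensional ball, no method achieves a smaller exponent.*

*Proof.* We have $F\in\mathcal M(k,k^{-\zeta},1)$ for every $k$. Apply Theorem 3.6 with $k=\lceil(D^2/\varepsilon)^{1/(1+\zeta)}\rceil$. For the lower bound, use Theorem 4.3 with $\lambda=(2N)^{-\zeta}$ and $T=\sqrt\lambda\,P_X$. ■

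Finally, the additive bound is compatible with the strong convergence sought in [23].

**Corollary 4.6.** *Let $F\in\mathcal M(k,L,\Lambda)$, and let $C$ be closed and convex, possibly unbounded. Suppose that the solution set $\operatorname{VI}(F,C)$ meets $B(x_0,D)$. Restarts of Algorithm 2 almost surely produce points $u_j\in C$, $j\ge1$, that converge strongly to the projection of $x_0$ onto $\operatorname{VI}(F,C)$ and satisfy*
$$\|u_j-P_C(u_j-F(u_j))\|\le2^{-j}.$$
*The expected cost of $u_j$ is $O\big((k+2^jLD)\log^{21}(k+2^j(1+\Lambda)(1+D))\big)$.*

*Proof.* Put $\mu=2^{-j-1}/D$. The operator $F+\mu(I-x_0)$ belongs to $\mathcal M(k,L+\mu,\Lambda+\mu)$. Let $f_\mu$ be its bifunction and $z_j$ the solution of its variational inequality. It is classical [4] that $\|z_j-x_0\|\le D$ and that $z_j$ converges strongly to the stated projection.

Suppose that $z_j\in B(p,r)$, which holds initially with $p=x_0$ and $r=D$. Use Algorithm 2 to find $u$ with gap at most $\mu r^2/16$ for $f_\mu$ on $C\cap B(p,r)$. With $y=(u+z_j)/2$, we have
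$$\mu r^2/16\ge f_\mu(y,u)=-f_\mu(y,z_j)\ge\mu\|u-z_j\|^2/4 .$$
So $z_j\in B(u,r/2)$. Repeat this halving until the radius is at most $2^{-j-1}/(2+\Lambda)$, and let $u_j$ be the last center.

The residual is at most $\mu D=2^{-j-1}$ at $z_j$, and it is a $(2+\Lambda)$-Lipschitz function. This proves the residual bound. Each halving has $\kappa=16(1+L/\mu)$, so Theorem 3.6 gives the cost. ■

## 5. Conclusion

For monotone mixed variational inequalities, an unknown subspace in the Lipschitz-type condition costs a randomized method only logarithmic factors. In the range of Corollary 4.4, a deterministic method must pay the product $k\kappa$ instead of the sum $k+\kappa$, again up to logarithms.

These results count evaluations of $F$ only. The barycenters and convex programs are taken to be exact, and we have not optimized the powers of the logarithms. The forward linesearch evaluates $F$ far from $C$ and uses its monotonicity there. Operators defined only on $C$, pseudomonotone bifunctions and additional fixed point constraints are not covered, and we leave these cases open.
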